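# A Minimax-Optimal Value Mapping for Low Discount Factors in Layered Tasks with Bounded Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Logarithmic Q-learning aims to make low discount factors usable by evening out action gaps. We determine how much any value mapping can achieve in one model of this problem. Tasks are layered, with terminal rewards, values of at least $\gamma^k$, log-space gaps of constant size, and a bounded gain in value per transition. The mapped optimal values are affine in known features, which extrapolate with bounded amplification from the few states where episodes can start. We prove that, for every mapping, finding an optimal policy takes $\Omega(\exp(c\sqrt{k}))$ episodes in the worst case, for an explicit $c$, even when all log-space gaps are equal. We then construct a mapping that attains this bound up to polynomial factors. The logarithm does not attain it: its constant is larger with $k$ layers, and its cost is exponential in $k$ with $k^2$ layers. With at least $2k$ layers, the slope of the optimal mapping is unique to leading order among smooth increasing mappings that are convex in $\ln x$.

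## 1 Introduction

With a low discount factor $\gamma$, a reward that lies $k$ steps ahead is worth only $\gamma^k$. An agent that is to act well far from the reward must therefore learn very small values to relative accuracy. Van Seijen, Fatemi and Tavakoli (2019) hypothesized that function approximation fails in this regime because action gaps differ greatly in size between states. Building on the transformed updates of Pohlen et al. (2018), they proposed to represent the logarithm of the values, which can make the gaps nearly equal. Fatemi and Tavakoli (2022) extended the approach to a broad family of mappings. The guarantees in both papers are asymptotic and tabular. They leave open how much a mapping can gain under function approximation, and which mapping gains the most.

Related results cover parts of this question. In the tabular case, Cheng and Weare (2024) show that temporal-difference learning can reach relative accuracy on exponentially small values with polynomially much data. With linear features, a simulator and a constant gap in the *regular* space, Monte Carlo rollouts suffice (Du et al., 2020), but low discount factors destroy such a gap. Bootstrapping avoids long rollouts, at the price of amplifying errors at every extrapolation (Zanette et al., 2019). Wang, Foster and Kakade (2021) turn geometric amplification into an exponential lower bound for offline data, and our hard tasks build on that idea. For deterministic transitions with linear optimal values, Kane et al. (2023) give an $\exp(\tilde O(\sqrt H))$ algorithm at horizon $H$ and a nearly matching conditional lower bound on computation. Our upper bounds use a similar balance between rollout length and amplification. None of these works optimizes over the mapping.

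Our main contribution is a solution of that optimization problem, up to polynomial factors, for layered sparse-reward tasks with bounded extrapolation (Section 2). The lower bound is information-theoretic and holds for every mapping and every learner. The matching upper bound uses a new mapping that lies between the logarithm and the power functions.

Finally, we determine the cost of the logarithm in the same model. With $k$ layers it reduces an exponential cost to $\exp(\Theta(\sqrt k))$, which supports the original proposal. However, equal gaps do not make the cost polynomial, and the best mapping leaves the gaps unequal.

## 2 Problem Setting

Consider a finite Markov decision process whose non-terminal states are divided into layers $1,\dots,H$, some of which may be empty. A transition from layer $t$ either enters layer $t+1$ with reward 0, or ends the episode with a reward in $[0,1]$. Transitions from layer $H$ always end it. We write $z=(s,a)$ for a state-action pair, and $Q^*$ and $V^*$ for the optimal discounted values. Terminal states have value 0.

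Some states are *start states*, and their state-action pairs are *start pairs*. Each layer has at most $m$ start pairs. In each episode, the learner picks a start state and acts until the episode ends. It cannot restart from any other state.

A *mapping* is any function $f:[\gamma^k,1]\to\mathbb R$. A task is *$f$-admissible* if the following conditions hold.

1. **Range.** $Q^*(z)\ge\gamma^k$ for every pair.
2. **Gaps.** For every pair, $\ln V^*(s)-\ln Q^*(s,a)$ is either 0 or lies in $[\Delta,\ln\rho]$.
3. **Noise.** Every possible transition $(s,a,r,s')$ satisfies $r+\gamma V^*(s')\le\rho V^*(s)$.
4. **Representation.** In layer $t$, $f(Q^*(z))=\phi_0(z)+\theta_t^\top\phi(z)$, with known offset $\phi_0$, known features $\phi$ and unknown weights $\theta_t$.
5. **Extrapolation.** Every $\phi(z)$ equals $\sum_i c_i(z)\phi(z_i)$, where the $z_i$ are start pairs of the same layer and $\sum_i|c_i(z)|\le B$.

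Condition 3 holds whenever all non-zero transition probabilities are at least $1/\rho$. Condition 5 follows the anchor-point model of Zanette et al. (2019). It removes the need to search for informative features.

The learner knows $f$, the parameters, the states, the start states, $\phi_0$ and $\phi$. As in the chain experiments of van Seijen et al., it succeeds if its policy is optimal in every state. Let $N(f)$ be the smallest number of episodes with which some learner succeeds with probability at least $3/4$ on every $f$-admissible task. Thus $N(f)$ is the worst-case cost of learning when the approximator generalizes in the space defined by $f$.

We use four derived quantities:

$$g=\frac{\rho}{\gamma},\qquad D=\frac{k\ln(1/\gamma)}{\ln g},\qquad K=\ln\rho\,\ln B,\qquad \Sigma=\sqrt{KD}.$$

Values grow by a factor of at most $g$ per step, and $g^{-D}=\gamma^k$. For fixed $\gamma,\rho,B$, we have $D=\Theta(k)$ and $\Sigma=\Theta(\sqrt k)$.

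Throughout, we assume $0<\gamma<1$, $\rho\ge2$, $0<\Delta\le1/3$ and $D\ge3$. The parameters $k$, $H\ge k$, $B\ge2$ and $m\ge6$ are integers. The symbol $\approx$ denotes equality up to factors polynomial in $m,H,\rho,B$.

## 3 Analysis of Mapping Effects

### 3.1 A Limit for Every Mapping

In Appendix A, we prove that every mapping satisfies

$$N(f)\;\ge\;\frac{e^{2\Sigma}}{6\rho^4B^2\Delta^2}.\tag{1}$$

Neither continuity nor monotonicity of $f$ is needed. The hard tasks have two actions, one feature, and a log-space gap of exactly $\Delta$ in every state. Hence the action-gap deviation $\kappa$ of van Seijen et al., the standard deviation of the logarithm of the gap across states, is zero in the log-space.

The construction makes one decision depend on a gamble that is reached only after a long run of luck. Condition 5 requires that the states along this run be tied to start states, which threatens to reveal the answer. We supply start states whose values depend on the answer $B$ times more weakly, and hide their gambles behind slightly shorter runs. Repeating this gives a cascade that continues until the range of values is used up.

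Two features of this construction can be removed. The offset $\phi_0$ can be dropped if $B$ is replaced by $B+1$. Moreover, for $\gamma\ge1/\rho$ and gaps between $\Delta/2$ and $\Delta$, the bound holds on tasks where every policy is certain to collect a reward of 1 within $k$ steps. On those tasks, discounting is the only source of small values.

### 3.2 The Regular Space and the Log-Space

For the identity mapping and the logarithm, Appendices A and B give

$$N(\mathrm{id})\ge\frac{\rho^{2D/3-3}}{6\Delta^2},\qquad\quad N(\ln)\approx\frac{\min\{\rho^D,\;e^{2\sqrt{KH}}\}}{\Delta^2}.\tag{2}$$

On $[\gamma^k,1]$, the clipped logarithm of LogDQN is an affine function of $\ln$, so it has the same cost.

Fix $\gamma,\rho,B,m,\Delta$ and let $k$ grow. With $H=k$, the logarithm lowers the cost from $e^{\Omega(k)}$ to $e^{\Theta(\sqrt k)}$. Its exponent still exceeds that of (1) by the factor

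$$\sqrt{k/D}=\sqrt{1+\ln\rho/\ln(1/\gamma)}.$$

With $H=k^2$, its cost is exponential in $k$ again. The reason is that the logarithm treats all scales alike, so a cascade can reuse the same values for as long as layers remain.

## 4 An Optimal Mapping

### 4.1 The Mapping

The following informal calculation motivates our choice. Suppose that the slope of $f$ with respect to $\ln x$ is $e^{-\sigma(x)}$. An error $\xi$ in the mapped space is then a relative error of about $\xi e^{\sigma}$. With $\xi^{-2}$ samples, we can afford update targets of relative variance $e^{2\sigma}$, which allows $2\sigma/\ln\rho$ lucky steps before bootstrapping. To cancel the amplification by $B$, $\sigma$ should fall by $\ln B$ over those steps. That is, $\sigma^2$ should fall by $K$ whenever the value grows by a factor $g$.

We therefore define, for $0<x\le1$,

$$\sigma(x)=\sqrt{K\log_g(1/x)},\qquad f_\star(x)=\frac{2\ln g}{K}\,\bigl(1+\sigma(x)\bigr)\,e^{-\sigma(x)},\tag{3}$$

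and we set $\sigma(x)=0$ for $x>1$. Differentiating gives $xf_\star'(x)=e^{-\sigma(x)}$.

### 4.2 The Method

The method computes estimates $\hat Q\in[\gamma^k,1]$ one layer at a time, from layer $H$ down to layer 1. Let $\hat V(s)=\max_a\hat Q(s,a)$. A rollout from a start pair takes the action of that pair and then acts greedily. After $j\ge1$ transitions, its $j$-step target is $\hat X_j=\gamma^j\hat V(s_j)$ if the episode is still running. Otherwise $\hat X_j$ is the discounted return of the episode.

For each start pair $z_i$ of the current layer:

1. Average $\hat X_1$ over $T$ rollouts, and let $q$ be four times the result.
2. Run $T$ new rollouts. From each, take the target $\hat X_\tau$, where $\tau$ is the first $j\ge1$ at which the episode has ended or $\hat X_j\ge\rho\,e^{2\sigma(q)+2}q$.
3. Average these targets and clip the average to $[\gamma^k,1]$. Call the result $\bar Q(z_i)$.

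Then, for every pair $z$ of the layer, compute

$$\phi_0(z)+\sum_i c_i(z)\bigl(f_\star(\bar Q(z_i))-\phi_0(z_i)\bigr).\tag{4}$$

Clip this to $[f_\star(\gamma^k),f_\star(1)]$ and apply $f_\star^{-1}$ to obtain $\hat Q(z)$.

Samples are thus averaged in the regular space and generalized in the mapped space, a separation advocated by van Seijen et al. Appendix B specifies $T$ and proves an upper bound that matches (1). Together, the bounds give

$$\min_f N(f)\;\approx\;N(f_\star)\;\approx\;\frac1{\Delta^2}\exp\left(2\sqrt{\frac{k\,\ln(1/\gamma)\,\ln\rho\,\ln B}{\ln(\rho/\gamma)}}\right).\tag{5}$$

Unlike the exponent for the logarithm, this exponent does not depend on $H$.

### 4.3 Uniqueness

Consider continuously differentiable mappings whose slope $xf'(x)$ is positive and non-decreasing. Appendix C shows that, for $H\ge2k$, such a mapping can attain the exponent in (5) only if the logarithm of its slope varies like that of $f_\star$ to leading order. This excludes all power mappings $x^a$ and all shifted logarithms $\ln(x+b)$, even if $a>0$ and $b\ge0$ are tuned to $k$.

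## 5 Discussion and Future Work

In this model, homogeneous action gaps are not the right criterion for choosing a mapping. On a task with equal log-space gaps, the gaps under $f_\star$ can differ by a factor of roughly $e^\Sigma$. This imbalance makes estimates near the reward relatively more accurate, so that bootstrapping from them offsets the amplification caused by extrapolation.

The results are worst-case statements, and each mapping is judged on the tasks that it represents exactly with the same constant $B$. They do not say that $f_\star$ beats the logarithm for a given task and network, and we have run no experiments. They are also consistent with the chain experiments of van Seijen et al., where updates sweep over all states.

Our upper bound uses the layers to settle later actions before earlier ones. We do not know whether (5) extends to control in tasks with cycles.

## A Proof of the Lower Bounds

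### A.1 Definitions and Theorems

A *ladder* has a first layer $t$, a length $n\ge0$, a value $v>0$ and a perturbation $\epsilon\in(0,\Delta]$. We write $v^-=ve^{-\epsilon}$. The ladder consists of a left chain and a right chain, one of them *strong* and the other *weak*. Each chain has states $\ell_0,\dots,\ell_n$ in layers $t,\dots,t+n$, of which only $\ell_0$ is a start state. There are two actions.

- At $\ell_i$ with $i<n$, the *good* action moves to $\ell_{i+1}$ with probability $1/\rho$. Otherwise it ends the episode with reward 0.
- At $\ell_n$, the good action ends the episode. The reward is $\frac43vg^n$ with probability $\frac34$ in the strong chain and with probability $\frac34e^{-\epsilon}$ in the weak chain. Otherwise it is 0.
- The *bad* action behaves like the good one with probability $e^{-\Delta}$. Otherwise it ends the episode with reward 0.

Hence $V^*(\ell_i)$ is $vg^i$ in the strong chain and $v^-g^i$ in the weak chain. The bad action has value $e^{-\Delta}V^*(\ell_i)$.

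A *cascade* is a collection of ladders, with at most one beginning in each layer. It includes a *root* ladder with $t=1$ and $\epsilon=\Delta$. The two start states of the root are merged into one state, whose two actions are their good actions.

A cascade defines two tasks. In $M_+$ all left chains are strong, and in $M_-$ all right chains are strong. Write $Q_\pm$ for their optimal action values. The *spread* of a pair is $|f(Q_+(z))-f(Q_-(z))|$. The cascade is *valid* if:

- (i) it fits into $H$ layers, and every ladder has $v^-\ge e^\Delta\gamma^k$ and $vg^n\le\frac34$;
- (ii) in every occupied layer, some start pair has at least $1/B$ of the largest spread in that layer.

**Theorem 1.** *Under the assumptions of Section 2, bound (1) holds for every mapping $f$. It holds already for two $f$-admissible tasks with two actions, one feature, and all log-space gaps equal to $\Delta$. The same number of episodes is also necessary for each of the following classes:*

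- *(a) tasks with $\phi_0=0$ and two features that are admissible with $B+1$ in place of $B$;*
- *(b) provided $\gamma\ge1/\rho$, tasks that are admissible with $\Delta/2$ in place of $\Delta$ and in which every episode ends with reward 1 within $k$ steps.*

**Theorem 2.** *Under the same assumptions,*

$$N(\ln)\ge\frac{\min\{\rho^D,e^{2\sqrt{KH}}\}}{6\rho^3B^2\Delta^2},\qquad N(\mathrm{id})\ge\frac{\rho^{2D/3-3}}{6\Delta^2}.$$

### A.2 Proof - part 1: Valid cascades are hard

**Lemma 1.** *The two tasks of a valid cascade are $f$-admissible with a common offset and a common scalar feature. A learner that succeeds on each with probability at least $3/4$ needs at least $\frac16\min\rho^n/\epsilon^2$ episodes, where the minimum is over the ladders.*

*Proof.* By (i), rewards lie in $[0,1]$ and Condition 1 holds. Every log-space gap equals $\Delta\le\ln\rho$, including the gap at the merged state.

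For $i<n$, we have $\gamma V^*(\ell_{i+1})=\rho V^*(\ell_i)$. At $\ell_n$, the good action pays with probability at least $\frac34e^{-1/3}>\frac12$, so the reward is at most $2V^*(\ell_n)$. This gives Condition 3. Each layer has at most four start pairs.

Set

$$\phi_0=\tfrac12\bigl(f(Q_+)+f(Q_-)\bigr),\qquad \phi=\tfrac12\bigl(f(Q_+)-f(Q_-)\bigr).$$

Condition 4 holds with weight $\pm1$ in $M_\pm$, and Condition 5 follows from (ii).

We now apply the standard two-point argument. The tasks differ only at the last states of the chains. For the good action, the two success probabilities lie in $[\frac12,\frac34]$ and differ by at most $\frac34\epsilon$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives at most $(\frac34\epsilon)^2/\frac3{16}=3\epsilon^2$. By data processing, the same bound holds for the bad action.

An episode stays within one ladder. Whatever the history, it reaches a last state with probability at most $\rho^{-n}$. By the chain rule, the divergence between the laws of $N$ episodes is therefore at most $3N\max\rho^{-n}\epsilon^2$.

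The optimal action at the merged state differs between the tasks, so the two laws must have total variation distance at least $1/2$. By Pinsker's inequality, their divergence is at least $1/2$. ∎

### A.3 Proof - part 2: A cascade for any mapping

Fix a number $u_0$. We say that a ladder has *height* $u\le u_0$ if

$$\epsilon=\Delta e^{u-u_0},\qquad n=\bigl\lfloor 2\max(u,0)/\ln\rho\bigr\rfloor.$$

In that case $\rho^n\ge e^{2u}/\rho$. By Lemma 1, any valid cascade of such ladders yields

$$N(f)\ge\frac{e^{2u_0}}{6\rho\Delta^2}.\tag{6}$$

**The rule.** Begin with a root of height $u_0$ and value $v=g\gamma^k$. Process the layers $t=2,3,\dots$ in order, stopping at the first layer that the existing ladders do not occupy.

In layer $t$, select an existing pair of largest spread. Suppose that its ladder has height $u$ and perturbation $\epsilon$. Its values in the two tasks are then $x$ and $xe^\epsilon$ for some $x$. Consider the $B$ intervals

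$$\bigl[xe^{(j-1)\epsilon/B},\;xe^{j\epsilon/B}\bigr],\qquad j=1,\dots,B.$$

By the triangle inequality, $f$ changes across one of them by at least $1/B$ of the selected spread, in absolute value. Add a *child* ladder that begins in layer $t$, has height $u-\ln B$, and has the endpoints of that interval as its $v^-$ and $v$. The good start pairs of the child ensure (ii) in layer $t$. Ladders added later do not affect this layer.

**The extent of the cascade.** If a child begins $i\ge1$ layers after its parent, then

$$v_{\rm child}\le g^i\,v_{\rm parent},\qquad v^-_{\rm child}\ge e^{-\Delta}g^i\,v^-_{\rm parent}\ge\gamma^{-i}\,v^-_{\rm parent}.\tag{7}$$

Define $p(u)=(u+\frac12\ln B)^2/K$. The length of a ladder of height $u\ge0$ satisfies

$$n\le\frac{2u}{\ln\rho}=p(u)-p(u-\ln B).\tag{8}$$

A ladder of negative height has length 0 and no children. Summing (8) along a line of descent and using (7) gives the following fact.

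> **(∗)** A ladder of height $u\ge0$ and value $v$, together with all its descendants, extends at most $p(u)$ layers beyond its first layer. At $j$ layers beyond it, their values are at most $g^jv$.

Now choose $u_0=\sqrt{K(D-3)}-\frac12\ln B$, so that $p(u_0)=D-3$. By (∗), all occupied layers satisfy $t\le D-2\le H$. This also holds if $u_0<0$, since only layer 1 is then occupied.

Because $\rho\ge2\ge e^{2\Delta}$, the root has $v^-\ge e^\Delta\gamma^{k-1}$. By (7), a ladder beginning in layer $t$ has $v^-\ge e^\Delta\gamma^{k-t}$. Consequently, every pair in layer $t$ satisfies

$$\gamma^{k-t}\le Q_\pm(z)\le g^{t-D}\le g^{-2}\le\tfrac14.\tag{9}$$

These bounds hold at every stage of the construction, so $f$ is only evaluated on its domain. They also show that the cascade is valid.

Finally,

$$2\sqrt{K(D-3)}\;\ge\;2\Sigma-2\sqrt{3K}\;\ge\;2\Sigma-3\ln\rho-\ln B.$$

Hence $e^{2u_0}\ge e^{2\Sigma}/(\rho^3B^2)$, and (6) gives (1).

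### A.4 Proof - part 3: The two variants

**(a)** In each occupied layer, let $x$ maximize $|f|$ among the action values occurring there in either task. Add a start state whose two actions end the episode with rewards $x$ and $e^\Delta x$. By (9), both are at most 1. This state is identical in the two tasks, so it provides no information. The layer now has at most six start pairs.

Use $(\phi_0,\phi)$ from Lemma 1 as the feature vector, with weights $(1,\pm1)$ and no offset. One new start pair has features $(f(x),0)$, and $|\phi_0(z)|\le|f(x)|$ for every old pair $z$.

An old start pair of largest spread and its mirror image have features $(\mu,\nu)$ and $(\mu,-\nu)$. Half their difference is $(0,\nu)$, and $|\phi(z)|\le B|\nu|$. Every feature vector is thus a combination of start features with coefficient norm at most $B+1$.

**(b)** The rule of part 2 treats each layer separately. We may therefore run it with the mapping $x\mapsto f(x+\gamma^{k-t})$ in layer $t$.

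Afterwards, replace each termination from layer $t$ with reward $r$ by a zero-reward transition to a new state in layer $t+1$, of value $(r+\gamma^{k-t})/\gamma$. By (9), this value lies in $[\gamma^{k-t-1},1]$.

Such a state can be built from deterministic corridors that end with reward 1 by layer $k$. These realize the values $\gamma^j$ for $0\le j\le k-t-1$. Randomizing the first transition between two corridors of consecutive lengths realizes all values in between. The update target is then at most $1/\gamma\le\rho$ times the value, so Condition 3 holds. All new states have identical actions and zero spread.

By backward induction, each old action value and update target in layer $t$ increases by exactly $\gamma^{k-t}$. This preserves Conditions 1 and 3. With the features of Lemma 1, Conditions 4 and 5 now hold for $f$.

By (9), the old values were at least $\gamma^{k-t}$. Each non-zero log-space gap therefore lies between $\ln\frac{1+e^\Delta}{2}\ge\Delta/2$ and $\Delta$. The divergence calculation is unchanged, which completes the proof of Theorem 1. ∎

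### A.5 Proof - part 4: The logarithm and the identity

For $f=\ln$, every pair of a ladder has spread $\epsilon$, regardless of its value. We use the heights of part 2, but give every ladder the value $v=\frac34g^{-n}$. Property (ii) still holds. Choose

$$u_0=\min\Bigl\{\tfrac12(D-2)\ln\rho,\;\sqrt{K(H-1)}-\tfrac12\ln B\Bigr\}.$$

By (8), the cascade fits into $H$ layers. Every length is at most $D-2$, so $v^-\ge\frac34e^{-\Delta}g^2\gamma^k\ge e^\Delta\gamma^k$, and the cascade is valid. Using $2\sqrt K\le\ln\rho+\ln B$, we obtain

$$e^{2u_0}\ge\frac{\min\{\rho^D,e^{2\sqrt{KH}}\}}{\rho^2B^2}.$$

The first bound of Theorem 2 now follows from (6).

For $f=\mathrm{id}$, take a root of value $g\gamma^k$ and length $n=\lfloor2(D-2)/3\rfloor$. Its spreads are at most $\Delta g^{n+1-D}$. In each of the layers $2,\dots,n+1$, add a ladder of length 0, value $\frac34$ and perturbation $\epsilon=2\Delta g^{n+1-D}\le\Delta$.

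The good pairs of these ladders have spread $\frac34(1-e^{-\epsilon})\ge\epsilon/2$, so the cascade is valid. Since $2(D-1-n)\ge n+2$, we have $\epsilon^{-2}\ge\rho^n/\Delta^2$. Lemma 1 gives $N(\mathrm{id})\ge\rho^n/(6\Delta^2)$, and $n\ge2D/3-3$. ∎

## B Proof of the Upper Bounds

### B.1 Definitions and Theorem

Define

$$\xi=\frac{\Delta e^{-\Sigma}}4,\qquad \eta=\frac1{2+2\Sigma},\qquad T=\left\lceil\frac{6000\,\rho^2B^2\ln(16mH)}{\eta^2\xi^2}\right\rceil.\tag{10}$$

**Theorem 3.** *Under the assumptions of Section 2, the method of Section 4.2 returns an optimal policy with probability at least $3/4$ on every $f_\star$-admissible task. Hence*

$$N(f_\star)\le2mHT=O\!\left(mH\rho^2B^2(1+\Sigma)^2\ln(mH)\,\frac{e^{2\Sigma}}{\Delta^2}\right).$$

*Furthermore, $N(\ln)\le\mathrm{poly}(m,H,\rho,B)\,\Delta^{-2}\min\{\rho^D,e^{2\sqrt{KH}}\}$.*

We use two elementary facts. First, the slope $xf_\star'(x)=e^{-\sigma(x)}$ is increasing. So, for $x\le y\le1$,

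$$e^{-\sigma(x)}\ln(y/x)\;\le\; f_\star(y)-f_\star(x)\;\le\; e^{-\sigma(y)}\ln(y/x).\tag{11}$$

Second, let $\bar Y$ be the mean of $T$ independent copies of a variable $Y$ with $\mathbb EY>0$ and $0\le Y\le M\,\mathbb EY$. For $0<\zeta\le1$, the multiplicative Chernoff bound with relative deviation $\zeta/2$ gives

$$\Pr\bigl(|\ln\bar Y-\ln\mathbb EY|>\zeta\bigr)\le2\exp\bigl(-T\zeta^2/(12M)\bigr).\tag{12}$$

### B.2 Proof - part 1: The optimal mapping

We prove by backward induction on the layers that

$$|f_\star(\hat Q(z))-f_\star(Q^*(z))|\le\xi\quad\text{for all pairs }z.\tag{13}$$

The method computes at most $2mH$ averages. We show that each fails with probability at most $1/(8mH)$, given that the earlier ones succeeded. After a failure, the method may continue arbitrarily.

By (11), wherever (13) holds we have $|\ln\hat Q-\ln Q^*|\le\xi e^\Sigma=\Delta/4$. By Condition 2, greedy actions are then optimal, and both error bounds also hold for $\hat V$. In particular, (13) implies that the method succeeds.

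Assume (13) in all later layers, and fix a start pair of value $Q$. Define $X_j$ like $\hat X_j$, with $V^*$ in place of $\hat V$. The rollout acts optimally after its first action, so $(X_j)$ is a martingale with mean $Q$. Conditions 2 and 3, together with the induction hypothesis, give for $j\ge1$

$$X_{j+1}\le\rho X_j,\qquad X_j\le\rho^{j+1}Q,\qquad e^{-1/12}X_j\le\hat X_j\le e^{1/12}X_j.\tag{14}$$

**The rough estimate.** Apply (12) to $\hat X_1$ with $M=4\rho^2$ and $\zeta=1/2$. Since $e^{7/12}<2$, we obtain $2Q\le q\le8Q$ with the required probability. Put

$$u=\sigma(q)\le\Sigma,\qquad L=e^{2u+2},\qquad i=\log_\rho L.$$

**The bias.** Suppose that the episode is still running at time $\tau$. Then $\hat X_\tau\ge\rho Lq$, so $X_\tau\ge\rho Lq/2\ge\rho LQ$. By (14), this forces $\tau\ge i$.

Both $X_\tau$ and $\hat X_\tau$ are at least $Lq$. Hence both $V^*(s_\tau)$ and $\hat V(s_\tau)$ are at least $\gamma^{-i}Lq=g^iq$. In particular, $g^iq\le1$ and $u>0$. Therefore

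$$\sigma(g^iq)=\sqrt{u^2-(2u+2)\ln B}\;\le\;u-(1+1/u)\ln B.\tag{15}$$

We also have $B^{-1/u}\le2^{-1/(1+\Sigma)}\le1-\eta$. Combining this with (11) and (13) yields

$$|\ln\hat V(s_\tau)-\ln V^*(s_\tau)|\;\le\;b:=(1-\eta)\,\xi e^u/B.$$

If instead the episode has ended at time $\tau$, then $\hat X_\tau=X_\tau$. In both cases, $e^{-b}X_\tau\le\hat X_\tau\le e^bX_\tau$. The stopping time is bounded by $H$, so $\mathbb EX_\tau=Q$. It follows that

$$|\ln\mathbb E\hat X_\tau-\ln Q|\le b.$$

**The sampling error.** For $\tau\ge2$, the threshold had not been reached at time $\tau-1$. Thus

$$\hat X_\tau\le4\rho\hat X_{\tau-1}\le4\rho^2Lq\le32\rho^2LQ.$$

By (14), the final bound also holds for $\tau=1$. Since $\mathbb E\hat X_\tau\ge Q/2$, we may apply (12) with $M=64\rho^2L$ and $\zeta=\eta\xi e^u/B$. The dependence on $u$ cancels:

$$\frac{12M}{\zeta^2}=\frac{768e^2\rho^2B^2}{\eta^2\xi^2}\le\frac{T}{\ln(16mH)}.$$

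With the required probability, we therefore have

$$|\ln\bar Q-\ln Q|\le b+\zeta=\xi e^u/B\le\tfrac1{12},$$

where clipping can only reduce the error.

**Extrapolation.** Both $\bar Q$ and $Q$ are at most $\min(q,1)$. By (11),

$$|f_\star(\bar Q)-f_\star(Q)|\le e^{-u}\cdot\xi e^u/B=\xi/B.$$

By Conditions 4 and 5, expression (4) differs from $f_\star(Q^*(z))$ by at most $\xi$. Clipping preserves this bound, which proves (13) for the current layer. A union bound over the averages completes the argument.

### B.3 Proof - part 2: The logarithm

We use the same backward scheme with $\ln$ in place of $f_\star$, and with one of two simpler targets. In both versions the log-errors stay at most $\Delta/4$, so (14) continues to hold.

**Multi-step targets.** Define $\xi,\eta,T$ by (10), with $\sqrt{KH}$ in place of $\Sigma$. Let $u_t=\sqrt{K(H-t+1)}$. The induction hypothesis is that log-errors in layer $t$ are at most $\xi e^{u_t}$.

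In layer $t$, use the target $\hat X_j$ with $j=\lceil(2u_t+2)/\ln\rho\rceil$. If $t+j>H$, this target is unbiased. Otherwise,

$$u_{t+j}^2\le u_t^2-(2u_t+2)\ln B,$$

and, as in (15), its log-bias is at most $(1-\eta)\xi e^{u_t}/B$.

By (14), inequality (12) applies with $M=4\rho^2e^{2u_t+2}$ and $\zeta=\eta\xi e^{u_t}/B$. Start pairs thus have log-error at most $\xi e^{u_t}/B$, and extrapolation restores the hypothesis. This gives the term $e^{2\sqrt{KH}}$.

**Monte Carlo targets.** Use the full discounted return, which is unbiased. If the episode ends at transition $j\le D+1$, the return is at most $\rho^{D+2}Q$ by (14). If it ends later, the return is at most $\gamma^D=\rho^D\gamma^k\le\rho^DQ$.

Apply (12) with $M=\rho^{D+2}$ and $\zeta=\Delta/(4B)$. Then $O(\rho^{D+2}B^2\Delta^{-2}\ln(mH))$ rollouts per start pair suffice. This gives the term $\rho^D$. ∎

## C Proof of Uniqueness

### C.1 Definitions and Theorem

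Fix $\gamma,\rho,B,m,\Delta$, and let $k\to\infty$ with $H\ge2k$. For each $k$, let $f_k$ be a continuously differentiable mapping whose slope $\lambda_k(x)=xf_k'(x)$ is positive and non-decreasing. For $\alpha,\beta\in(0,1)$, define

$$A_k(\alpha,\beta)=\ln\lambda_k(\gamma^{\alpha k})-\ln\lambda_k(\gamma^{\beta k}).$$

For $f_\star$, this equals $(\sqrt\beta-\sqrt\alpha)\Sigma$.

**Theorem 4.** *Under these definitions, if $\ln N(f_k)\le(2+o(1))\Sigma$, then $A_k(\alpha,\beta)/\Sigma\to\sqrt\beta-\sqrt\alpha$ for all $\alpha,\beta\in(0,1)$.*

### C.2 Proof

Because $A_k$ is antisymmetric, it suffices to prove $\limsup A_k/\Sigma\le\sqrt\beta-\sqrt\alpha$ for every ordered pair $(\alpha,\beta)$. Suppose this fails. Then there is a constant $c>0$, with $c<\alpha$ and $\beta+2c<1$, such that for infinitely many $k$

$$A_k(\alpha,\beta)\ge u_1-u_2,\qquad\text{where}\quad u_1=\sqrt{\beta+2c}\,\Sigma,\quad u_2=\sqrt{\alpha-c}\,\Sigma.\tag{16}$$

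For large such $k$, run the rule of Section A.3 with $u_0=\sqrt{1+c}\,\Sigma$ and one change. Call the root and its ordinary descendants *early*. Whenever the selected pair belongs to an early ladder of height at most $u_1$, add a *jump* ladder instead of a child. The jump ladder has height $u_2$ and $v^-=\gamma^{\alpha k}$. Neither it nor its descendants are early, so they follow the ordinary rule.

Early ladders have heights above $u_1-\ln B$. By (8), they extend at most

$$p(u_0)-p(u_1-2\ln B)=(1-\beta-c+o(1))D$$

layers beyond layer 1. For large $k$, their values are therefore at most $g^{-\beta D}=\gamma^{\beta k}$.

Since $\lambda_k$ is non-decreasing, a pair that triggers a jump has spread at most $\Delta e^{u_1-u_0}\lambda_k(\gamma^{\beta k})$. The good start pairs of the jump ladder have spread at least $\Delta e^{u_2-u_0}\lambda_k(\gamma^{\alpha k})$. By (16), the second quantity is at least the first, so (ii) holds.

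By (∗), a jump ladder and its descendants extend at most $p(u_2)=(\alpha-c+o(1))D$ further layers. Their values are at most $g^{1-(c-o(1))D}\le\frac34$. By (7), each of them has $v^-\ge\gamma^{\alpha k}\ge e^\Delta\gamma^k$. The whole cascade occupies at most $2D\le H$ layers, so (i) holds.

Now (6) gives $\ln N(f_k)\ge2\sqrt{1+c}\,\Sigma-O(1)$ for infinitely many $k$, a contradiction. ∎

It remains to check the two exclusions stated in Section 4.3. For a power mapping, $A_k(\alpha,\beta)$ is proportional to $\beta-\alpha$, which is incompatible with the limit in Theorem 4.

For $\ln(x+b)$, the slope is $x/(x+b)$. If $b\le\gamma^{k/2}$, then $A_k(\frac14,\frac12)=O(1)$. Otherwise, $A_k(\frac12,\frac34)=\Theta(k)$. Theorem 4 requires both quantities to be $\Theta(\sqrt k)$, so no shifted logarithm attains the optimal exponent.
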